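# A Closed-Form Post-Hoc Adjustment for Exact xAUC Fairness among Any Number of Groups, with Sharp Utility Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In bipartite ranking, xAUC fairness requires that the positives of one group fall below the negatives of another exactly as often as the reverse. Existing post-processing methods search over adjustments of the scores, without a bound on the AUC that remains once the disparity is removed. We show that no search is needed. Rescoring each group by the integral of $|d\,\mathrm{TPR}|/\mathrm{FPR}$ along its own ROC curve preserves the order inside the group and turns the matrix of cross-group errors into a Gram matrix. This gives exact parity for all pairs of arbitrarily many groups. Each cross-group error is at most the geometric mean of the two within-group errors, and at most twice the fair optimum for that pair alone. No scoring rule can improve either guarantee. We also study the price of fairness. If the odds of the base rates differ by a factor $\Gamma$, parity multiplies the Bayes ranking error by at most $\frac{\pi}{4}(1+\sqrt\Gamma)$. The worst-case price is exactly $\pi/2$ for equal base rates, and the bound is asymptotically exact as $\Gamma\to\infty$. On $N$ samples the method takes $O(N\log N)$ time.

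## 1 Introduction

Risk scores decide who is served first in health care, lending and criminal justice. For binary decisions, the conflicts between fairness and accuracy are well studied [8, 11]. Less is known when the output is a ranked list.

Kallus and Zhou [10] measure unfairness in a ranking through $\mathrm{xAUC}(a,b)$, the probability that a positive of group $a$ outranks a negative of group $b$. For a logistic model on COMPAS they report similar within-group AUCs, 0.737 and 0.701, but cross-group values of 0.604 and 0.813.

Cui, Pan, Zhang and Wang [5] observed that such a gap can be attacked by changing only how the groups' lists are interleaved. Their algorithm xOrder searches for a warping path between two lists by dynamic programming. Its analysis covers two extremes, utility alone and disparity alone. The question that motivates the method is left open: *how much AUC can be kept when the disparity is removed?* With $m$ groups there are $\binom m2$ coupled constraints, and the lattice of paths is $m$-dimensional.

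In this paper we answer the question with one formula, which each group evaluates on its own data. Our results are as follows.

1. **Exact fairness.** For every base model and any number of groups, all xAUC disparities vanish and every group keeps its ROC curve. Each cross-group error is at most the geometric mean of the two within-group errors (Theorem 1). In the COMPAS example, both xAUCs become equal and at least 0.719.
2. **Near-optimality for every pair.** Each pair of groups gets at most twice the error of the best fair ranking designed for that pair alone (Theorem 2). No scoring rule can guarantee a smaller factor (Theorem 5).
3. **The balance between fairness and utility.** If opposite cross-group errors may differ by a factor $\rho$, the Bayes error grows by a factor of at most $\frac\pi4(1+\sqrt{\Gamma/\rho})$ (Theorem 3). This is exact at $\Gamma=1$ and asymptotically exact as $\Gamma/\rho\to\infty$ (Theorem 4).

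None of these constants depends on the number of groups.

## 2 Related Works

Pairwise notions of ranking fairness were introduced in [3, 10]. Several methods impose them during training through regularizers or relaxed constraints [3, 14, 16]. Yang et al. [17] instead optimize the worst group-level AUC.

Among post-processing methods, Kallus and Zhou [10] tune a logistic transformation of one group. FairPOT [12] transports part of one group's scores toward another's. Quantile repair [7] is, like our method, a group-by-group normalization, but it targets demographic parity. Rastogi and Joachims [15] merge the groups' lists to equalize true positive rates in every prefix. Neither of these two criteria implies xAUC parity.

The closest work is xOrder [5]. For two groups, its Theorem 1 states optimality when fairness is ignored, and a disparity of at most $\max(1/n_1^a,1/n_1^b)$ when utility is ignored, where $n_1^a$ counts the positives of group $a$. The journal version [6] extends the algorithm to several groups. We obtain the same disparity bound for all pairs at once, in near-linear time, together with bounds on utility. To our knowledge, no earlier method has an approximation guarantee under all-pairs xAUC parity, and the worst-case price of that constraint was not known.

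Our proofs borrow several classical ideas. Proposition 1 gives the positives the equilibrium distribution of the negatives, in the sense of renewal theory. Our formula can thus be read as an inverse of the total time on test transform [2]. Lemma 2 compares it with the exponential race behind Luce's choice model [18], and the bound obtained resembles the nearest-neighbor bound of Cover and Hart [4]. The constant $\pi$ is that of Hilbert's inequality [9].

## 3 Notations and Problem Settings

The data are $(X,A,Y)$, with features $X$, group $A\in\{1,\dots,m\}$ and label $Y\in\{0,1\}$. Every group contains both labels. Write
$$p_a=\Pr[A=a\mid Y=1],\quad q_a=\Pr[A=a\mid Y=0],\quad o_a=\frac{p_a}{q_a},\quad \Gamma=\frac{\max_a o_a}{\min_a o_a}.$$
Thus $\Gamma$ is the largest odds ratio between two base rates.

A *rule* $Z\in[-\infty,\infty]$ is a measurable function of $(X,A)$ and of a random seed drawn independently for each individual. We write $Z_y^a$ for its value on a random individual of group $a$ with label $y$. Two individuals in one expression are always independent, also when $a=b$. Let $\chi(z,z')=\mathbb I[z<z']+\frac12\mathbb I[z=z']$.

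**Definition 1 (cross-group error).** Put
$$e_{ab}(Z)=1-\mathrm{xAUC}(a,b)=\mathbb E\,\chi(Z_1^a,Z_0^b),\qquad \operatorname{err}(Z)=1-\mathrm{AUC}=\sum_{a,b}p_aq_b\,e_{ab}(Z).$$
The disparity is $\Delta\mathrm{xAUC}(a,b)=|e_{ab}-e_{ba}|$. A rule is *$\rho$-fair* if $e_{ab}\le\rho\,e_{ba}$ for all $a,b$. It is *fair* if it is $1$-fair.

We are given a real base score $S$. If it has ties, we replace it by its randomized quantile within the group. So we may assume that the distribution functions $F_y^a(s)=\Pr[S_y^a\le s]$ are continuous.

**Definition 2 (cross-group ordering, after [5]).** A *monotone adjustment* is a rule $Z=\varphi_A(S)$ with every $\varphi_a$ nondecreasing. It is a *cross-group ordering* if moreover $\Pr[Z_1^a=Z_0^a]=0$ for all $a$.

The original score is a monotone adjustment. A cross-group ordering leaves each group's ROC curve unchanged.

We call $S$ *proper* if $\Pr[Y=1\mid S=s,A=a]$ is nondecreasing in $s$ for every $a$. Scores calibrated by group are proper. In particular this holds for the *Bayes score* $\Pr[Y=1\mid X,A]$, whose error $\operatorname{err}^*$ is the least among all rules. The better the base score, the larger the class against which we compete.

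**Definition 3 (admissible rules).** Monotone adjustments are always *admissible*. If $S$ is proper, so is every rule that depends on $X$ only through $S$. If $S$ is the Bayes score, every rule is admissible.

**Problem Setting.** We seek one fair cross-group ordering that does well against two benchmarks. The first is the least error of an admissible rule with no fairness constraint. The second is, for each pair of groups,
$$\mathrm{OPT}_{ab}=\inf\{e_{ab}(Z): Z\text{ admissible},\ e_{ab}(Z)=e_{ba}(Z)\}.$$
This benchmark ignores all other groups and may use a different rule for each pair.

## 4 Algorithm

As a threshold rises through a merged list, every group travels along its own ROC curve. Choosing an interleaving means choosing the speeds. We let each group's *false negative rate grow at a speed equal to its current false positive rate*. The time at which group $a$ reaches the score $s$ is then
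$$\boxed{\ \tau_a(s)=\int_{-\infty}^{s}\frac{dF_1^a(r)}{1-F_0^a(r)}\ }\tag{1}$$
with the convention $\tau_a(s)=\infty$ when $F_0^a(s)=1$. The adjusted score is $T=\tau_A(S)$. Let $u_a(t)=\Pr[T_0^a>t]$.

**Proposition 1.** *For every group $a$ and every $t\in[0,\infty)$,*
$$\Pr[T_1^a\le t]=\mathbb E\min(T_0^a,t)=\int_0^t u_a(r)\,dr .$$

So the adjusted positives have density $u_a$ on $[0,\infty)$, and $u_a$ is also the survival function of the adjusted negatives. This makes the errors symmetric. All proofs are in the Appendix.

**Theorem 1 (exact fairness).** *For every base score, $T$ is a cross-group ordering and*
$$e_{ab}(T)=\int_0^\infty u_a(t)u_b(t)\,dt .$$
*Hence $T$ is fair and $e_{ab}(T)\le\sqrt{e_{aa}(S)\,e_{bb}(S)}$. In particular, the overall AUC of $T$ is at least the smallest within-group AUC of $S$.*

For example, take three groups whose labels, from lowest to highest score, are $0101$, $10111$ and $00010$. Each has AUC $3/4$. The three functions $u$ are $\frac12\mathbb I_{[0,1)}$, $\mathbb I_{[0,1/4)}$ and $\frac14\mathbb I_{[0,4)}$. In both directions, the pairs $(1,2)$, $(1,3)$ and $(2,3)$ get xAUC $7/8$, $7/8$ and $15/16$.

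**Theorem 2 (every pair is near its optimum).** *For every admissible $Z$ and all $a,b$,*
$$e_{ab}(T)\le e_{ab}(Z)+e_{ba}(Z).$$
*Hence $e_{ab}(T)\le2\,\mathrm{OPT}_{ab}$ for all pairs at once, and $\operatorname{err}(T)\le2\operatorname{err}(Z)$ for every fair admissible $Z$.*

To trade fairness for utility, fix $\rho\in[1,\Gamma]$. Choose $\alpha\in[0,1]$ with $\Gamma^\alpha=\rho$, taking $\alpha=0$ if $\rho=1$. Put
$$c_a=o_a^{\alpha},\qquad T^{(\rho)}=c_A\,\tau_A(S).$$

**Theorem 3 (the balance).** *$T^{(\rho)}$ is a $\rho$-fair cross-group ordering. For every admissible $Z$, fair or not,*
$$\operatorname{err}(T^{(\rho)})\le\big(1+\sqrt{\Gamma/\rho}\big)\operatorname{err}(Z).\tag{2}$$
*If $S$ is proper, then*
$$\operatorname{err}(T^{(\rho)})\le\frac\pi4\big(1+\sqrt{\Gamma/\rho}\big)\operatorname{err}(Z).\tag{3}$$

On a sample with $n_y^a$ instances of label $y$ in group $a$, formula (1) is a running sum. It spreads each positive over an interval. Using the midpoint of that interval gives a deterministic list.

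> **Algorithm 1.**
>
> **Input:** scores, labels and groups of $N$ instances.
>
> For each group $a$, set $t=0$ and $r=n_0^a$. Scan its instances from lowest to highest score:
>
> - A negative receives the score $t$. Then set $r\leftarrow r-1$.
> - A positive with $r>0$ receives $t+d/2$, where $d=n_0^a/(n_1^a r)$. Then set $t\leftarrow t+d$.
> - A positive with $r=0$ receives $\infty$.
>
> **Output:** all instances sorted by the new scores, with ties broken so that each group keeps its order.

The cost is $O(N\log N)$ for any number of groups.

**The testing phase.** In each group, extend the map from old to new scores to any nondecreasing function. A step function will do, as will the interpolation of [5] after applying $t\mapsto t/(1+t)$. We call the resulting rule $\widehat T$ and analyze it in Section 6.

## 5 Optimality

The lower bounds in this section place no limit on computation, and they allow a rule to use the distributions of all groups jointly.

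**Theorem 4 (Theorems 1 and 3 are sharp).**

*(a) For any $\varepsilon_1,\dots,\varepsilon_m\in(0,\frac12]$ there is a distribution on which the Bayes score has $e_{aa}=\varepsilon_a$ and every fair rule has $e_{ab}\ge\sqrt{\varepsilon_a\varepsilon_b}$ for all $a,b$.*

*(b) For every $\Gamma\ge1$ and $C<1+\sqrt\Gamma$, there are a distribution with odds ratio $\Gamma$ and a base score $S$ for which every fair cross-group ordering has error greater than $C\operatorname{err}(S)$.*

*(c) For every $C<\pi/2$ there is a distribution with equal base rates on which every fair rule has error greater than $C\operatorname{err}^*$.*

*(d) For every $C<\pi/4$, whenever $\Gamma/\rho$ is large enough, there is a distribution with odds ratio $\Gamma$ on which every $\rho$-fair rule has error greater than $C\sqrt{\Gamma/\rho}\,\operatorname{err}^*$.*

*(e) Fix any $\Gamma$ and let $S$ be the Bayes score. Over finitely supported distributions with odds ratio at most $\Gamma$ and $\operatorname{err}^*>0$,*
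$$\sup\frac{\operatorname{err}(T)}{\operatorname{err}^*}=\sup\ \inf_{Z\ \mathrm{fair}}\frac{\operatorname{err}(Z)}{\operatorname{err}^*}.$$

In (b)–(e) the number of groups is unrestricted. Part (e) shows that formula (1) attains the worst-case price for every $\Gamma$, including the values at which we have no closed form for that price.

The factor 2 in Theorem 2 is also unavoidable when all pairs must be served by one ranking.

**Theorem 5 (Theorem 2 is sharp).** *For every $C<2$ there is a finitely supported distribution with the following property, where $S$ is the Bayes score. Every fair rule $Z$ has $e_{ab}(Z)>C\cdot\mathrm{OPT}_{ab}$ for some $a\ne b$.*

## 6 Robustness Discussion

**Finite samples.** The guarantees survive both rounding and estimation.

**Theorem 6.** *(a) On its input sample, the list produced by Algorithm 1 satisfies, for all $a,b$,*
$$\Delta\mathrm{xAUC}(a,b)\le\frac1{2n_1^a}+\frac1{2n_1^b}.$$
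*Its error $e_{ab}$ is within $1/(2n_1^a)$ of that of $T$ for the empirical distribution.*

*(b) Let $S$ be fixed. Suppose the sample contains at least $n$ independent draws of each $S_y^a$, and put $\varepsilon=\sqrt{\log(4m/\beta)/(2n)}$ with $\beta\in(0,1)$. With probability at least $1-\beta$, the following hold on the population for all $a,b$ and all monotone adjustments $Z$:*
$$|e_{ab}(\widehat T)-e_{ba}(\widehat T)|\le6\varepsilon,\qquad e_{ab}(\widehat T)\le e_{ab}(Z)+e_{ba}(Z)+7\varepsilon,$$
$$\operatorname{err}(\widehat T)\le(1+\sqrt\Gamma)(\operatorname{err}(Z)+2\varepsilon)+3\varepsilon .$$

**Changing populations.** Formula (1) involves neither group sizes nor base rates. So $T$ remains exactly fair when these change, provided the laws of the $S_y^a$ stay fixed. A new group can also be added without refitting the others.

## 7 Conclusion

One increasing transformation per group gives exact xAUC parity for any number of groups. Its pairwise guarantees cannot be improved, and applied to the Bayes score it attains the worst-case price of fairness. The method assumes disjoint groups that are known at test time. It returns a ranking and does not preserve calibration. We have not treated the PRF criterion of [3], and a closed form for the price at intermediate $\Gamma$ remains open.

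# Appendix

## A Proofs of Proposition 1 and Theorem 1

### A.1 Proposition 1

Fix a group and drop its index. The variable $S_0$ lies almost surely in the interval $J=\{s:F_0(s)<1\}$. On $J$ the function $\tau$ is finite, continuous and nondecreasing, and it tends to $0$ at $-\infty$. So for $s\in J$,
$$\min(\tau(s),t)=\int_J\mathbb I[r\le s]\,\mathbb I[\tau(r)\le t]\,\frac{dF_1(r)}{1-F_0(r)} .$$
Put $s=S_0$ and take expectations. Since $\Pr[S_0\ge r]=1-F_0(r)$, Tonelli's theorem gives
$$\mathbb E\min(T_0,t)=\int_J\mathbb I[\tau(r)\le t]\,dF_1(r)=\Pr[T_1\le t].$$
The last step uses $\tau=\infty$ outside $J$. Finally, $\mathbb E\min(T_0,t)=\int_0^tu$ by the tail formula for expectations. ∎

### A.2 Theorem 1

We allow arbitrary constants $c_a>0$, for later use. Define
$$G_{ab}=\mathbb E\min(c_aT_0^a,c_bT_0^b)=\int_0^\infty u_a(t/c_a)\,u_b(t/c_b)\,dt .$$
These numbers are finite, because $\mathbb E T_0^a\le1$ by Proposition 1. The matrix $G$ is a Gram matrix, so it is symmetric and positive semidefinite.

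By Proposition 1, $T_1^a$ has no finite atom, while $T_0^b$ is almost surely finite. So a positive and a negative tie with probability zero, and $c_AT$ is a cross-group ordering. Conditioning on $T_0^b$ and applying Proposition 1 gives
$$e_{ab}(c_AT)=\Pr[T_1^a\le c_bT_0^b/c_a]=G_{ab}/c_a.\tag{4}$$

Take $c\equiv1$ to obtain the formula in Theorem 1. Since $\tau_a$ is nondecreasing and creates no ties between the labels, $e_{aa}(T)=e_{aa}(S)$. The Cauchy–Schwarz inequality gives the geometric mean bound. Averaging it with weights $p_aq_b$ gives the last claim. ∎

## B Proof of Theorem 2

When $S$ is proper, let $\ell_a(s)\in[0,\infty]$ be its likelihood ratio in group $a$, that is, the posterior odds divided by the prior odds. This function is nondecreasing. The set $\{\ell_a=\infty\}$ is $F_0^a$-null, and $dF_1^a=\ell_a\,dF_0^a$ outside it.

Put $L_a=\ell_a(S_0^a)$ and $h(x,y)=xy/(x+y)$, with $h(0,0)=0$. Define
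$$H_{ab}=\mathbb E\,h(c_aL_a,c_bL_b),\qquad M_{ab}=\mathbb E\min(c_aL_a,c_bL_b).$$

**Lemma 1.** *If $Z$ is a monotone adjustment, then $G_{ab}\le c_ae_{ab}(Z)+c_be_{ba}(Z)$. If $S$ is proper and $Z$ is admissible, the same bound holds for $M_{ab}$.*

*Proof.* Suppose a quantity $W\ge0$ satisfies
$$\mathbb E\big[W_0^a\,\chi(Z_0^a,z)\big]\le\mathbb E\,\chi(Z_1^a,z)\quad\text{for all }a,z,\tag{5}$$
where $W_0^a$ and $Z_0^a$ refer to the same individual. Since $\chi(z,z')+\chi(z',z)=1$,
$$\min(c_aW_0^a,c_bW_0^b)\le c_aW_0^a\,\chi(Z_0^a,Z_0^b)+c_bW_0^b\,\chi(Z_0^b,Z_0^a).$$
By (5), the right side has expectation at most $c_ae_{ab}(Z)+c_be_{ba}(Z)$. It remains to check (5) in the two cases.

First let $W=T$ and let $Z$ be a monotone adjustment. For any lower set $D\subseteq\mathbb R$,
$$\mathbb E[\tau(S_0);S_0\in D]=\int_J\frac{\Pr[S_0\ge r,\ S_0\in D]}{1-F_0(r)}\,dF_1(r)\le\Pr[S_1\in D],$$
because the integrand is at most $1$ and vanishes for $r\notin D$. The function $s\mapsto\chi(\varphi_a(s),z)$ is the average of the indicators of two lower sets. So (5) holds.

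Next let $W=\ell_A(S)$, and let $Z$ depend on $X$ only through $S$. Then (5) follows from $\ell_a\,dF_0^a\le dF_1^a$. If $S$ is the Bayes score, then $\ell_a(S)$ is also the likelihood ratio of $X$ in group $a$, so (5) holds for every rule. ∎

**Lemma 2.** *If $S$ is proper, then $G_{ab}\le H_{ab}$ for all $a,b$, and $H$ is positive semidefinite.*

*Proof.* Let $\xi,\xi'$ be independent exponential variables of mean $1$. Fix a group. For $t>0$ put
$$v(t)=\mathbb E\min(T_0,t),\qquad \tilde v(t)=\mathbb E\min(L\xi,t)=\mathbb E[L(1-e^{-t/L})].$$
Both functions are absolutely continuous and vanish at $0$. Almost everywhere, their derivatives are $u(t)$ and $\tilde u(t)=\mathbb E e^{-t/L}$. We claim that $v\le\tilde v$.

Fix $t>0$. We compare two tests by the Neyman–Pearson argument:

- The indicator of $D=\{\tau>t\}$ has false positive rate $u(t)$. By Proposition 1, its false negative rate is $v(t)$.
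- The randomized test $\psi=e^{-t/\ell}$ has false positive rate $\tilde u(t)$ and false negative rate $\tilde v(t)$.

The set $\{\ell=\infty\}$ is an $F_0$-null upper set, so $\tau=\infty$ on it. Both tests equal $1$ there.

Suppose $u(t)>0$. Then $\lambda=\inf_D\ell$ is finite. As $D$ is an upper set and $\ell$ is nondecreasing, $(\mathbb I_D-\psi)(\ell-\lambda)\ge0$ wherever $\ell$ is finite. Integrating against $dF_0$ gives
$$\tilde v(t)-v(t)\ge\lambda\,(u(t)-\tilde u(t)).$$
So $v(t)>\tilde v(t)$ implies $u(t)\le\tilde u(t)$. This implication is trivial when $u(t)=0$. Hence $v-\tilde v$ starts at $0$ and cannot increase while it is positive. This proves the claim.

By scaling and conditioning, $\mathbb E\min(c_aT_0^a,V)\le\mathbb E\min(c_aL_a\xi,V)$ for every independent $V\ge0$. Applying this twice gives
$$G_{ab}\le\mathbb E\min(c_aL_a\xi,\ c_bL_b\xi')=H_{ab},$$
since $\mathbb E\min(x\xi,y\xi')=h(x,y)$. The middle expression is the inner product of two survival functions, so $H$ is a Gram matrix. ∎

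*Proof of Theorem 2.* Take $c\equiv1$, so that $e_{ab}(T)=G_{ab}$. For monotone adjustments, apply Lemma 1. For proper $S$, use $G_{ab}\le H_{ab}\le M_{ab}$ and then Lemma 1. ∎

## C Proof of Theorem 3

**Lemma 3.** *Let $B$ be a symmetric positive semidefinite matrix, and let $w_a>0$ satisfy $\max_aw_a/\min_aw_a\le\kappa$. Then*
$$\sum_{a,b}q_aq_b\,w_aB_{ab}\le\frac{1+\sqrt\kappa}{2}\sum_{a,b}q_aq_b\min(w_a,w_b)B_{ab}.$$

*Proof.* Rescale so that $w_a\in[1,\kappa]$, and write $B_{ab}=\langle g_a,g_b\rangle$. Put $x=\sum_aq_ag_a$ and $f(t)=\sum_{a:w_a>t}q_ag_a$. The sums on the left and on the right equal, respectively,
$$\|x\|^2+\int_1^\kappa\langle x,f(t)\rangle\,dt\qquad\text{and}\qquad\|x\|^2+\int_1^\kappa\|f(t)\|^2dt .$$
Now use
$$2\langle x,f\rangle\le\frac{\|x\|^2}{1+\sqrt\kappa}+(1+\sqrt\kappa)\|f\|^2\qquad\text{and}\qquad2+\frac{\kappa-1}{1+\sqrt\kappa}=1+\sqrt\kappa .\qquad∎$$

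**Lemma 4.** *The matrix $\frac\pi4M-H$ is positive semidefinite.*

*Proof.* For $x,y>0$ and $r=\log(x/y)$,
$$\min(x,y)=\sqrt{xy}\;e^{-|r|/2},\qquad h(x,y)=\frac{\sqrt{xy}}{2\cosh(r/2)} .$$
The Fourier transforms of $e^{-|r|/2}$ and $1/(2\cosh(r/2))$ are $4/(1+4\omega^2)$ and $\pi/\cosh(\pi\omega)$. Since $\cosh(\pi\omega)\ge1+\pi^2\omega^2/2\ge1+4\omega^2$, the integrable function
$$k(\omega)=\frac{\pi}{1+4\omega^2}-\frac\pi{\cosh(\pi\omega)}$$
is nonnegative. For real $y_1,\dots,y_m$, Fourier inversion gives
$$\sum_{a,b}y_ay_b\Big(\frac\pi4M_{ab}-H_{ab}\Big)=\frac1{2\pi}\int k(\omega)\Big|\sum_ay_a\,\mathbb E\big[(c_aL_a)^{1/2+i\omega}\big]\Big|^2d\omega\ge0 .$$
Here $0^{1/2+i\omega}=0$, and Fubini's theorem applies because $\mathbb EL_a\le1$. ∎

*Proof of Theorem 3.* By (4), the errors of $T^{(\rho)}$ satisfy $c_ae_{ab}=c_be_{ba}$. Since $c_b/c_a\le\rho$, the rule is $\rho$-fair.

Put $w_a=o_a/c_a$. The ratio of the largest to the smallest $w_a$ is $\kappa=\Gamma/\rho$. By (4),
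$$\operatorname{err}(T^{(\rho)})=\sum_{a,b}q_aq_b\,w_aG_{ab}.$$
Write $\Phi(B)=\sum_{a,b}q_aq_b\min(w_a,w_b)B_{ab}$. We have $q_aw_ac_a=p_a$. So any matrix $B$ that obeys the bound of Lemma 1 satisfies $\Phi(B)\le2\operatorname{err}(Z)$. Lemma 3 with $B=G$ now proves (2) for monotone adjustments.

Let $S$ be proper. The matrix $(q_aq_b\min(w_a,w_b))$ is positive semidefinite, so Lemma 4 gives $\Phi(H)\le\frac\pi4\Phi(M)$. By Lemmas 2, 3 and 1,
$$\operatorname{err}(T^{(\rho)})\le\sum_{a,b}q_aq_bw_aH_{ab}\le\frac{1+\sqrt\kappa}2\,\Phi(H)\le\frac{1+\sqrt\kappa}2\cdot\frac\pi4\cdot2\operatorname{err}(Z).$$
This is (3). It also implies (2) for the remaining admissible rules. ∎

**Remark.** Suppose the original score takes finitely many values. Isotonic regression within each group makes it proper. The new likelihood ratio $\ell$ is the slope of the greatest convex minorant of the curve $(F_0,F_1)$ [1], so $\mathbb E[\ell(S_0);S_0\le s]\le F_1(s)$. This gives (5) for monotone adjustments of the original score. After this preliminary step, (3) therefore holds with $Z$ equal to the original model, proper or not.

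## D Proof of Theorem 4

A *block* $(U,V)$ in a group is one feature value that carries a fraction $U$ of the group's negatives and a fraction $V$ of its positives. In the block constructions below, all individuals outside the blocks have features that reveal their labels.

Under any rule, the positives and negatives of a block have the same score law. Take blocks $(U,V)$ in $a$ and $(U',V')$ in $b$, with independent scores $P$ and $P'$. Put $\theta=\mathbb E\chi(P,P')$. Then
$$e_{ab}\ge\theta\,VU',\qquad e_{ba}\ge(1-\theta)\,V'U.\tag{6}$$
Since $\max(\theta x,(1-\theta)y)\ge h(x,y)$, every fair rule has
$$e_{ab}\ge h(VU',V'U).\tag{7}$$
This includes the case $a=b$.

The Bayes score ranks by $o_A\ell_A$. Changing measure from positives to negatives and symmetrizing gives
$$\operatorname{err}^*=\sum_{a,b}q_aq_b\,\mathbb E\big[o_aL_a\,\chi(o_aL_a,o_bL_b)\big]=\frac12\sum_{a,b}q_aq_b\,\mathbb E\min(o_aL_a,o_bL_b).\tag{8}$$
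We specify $p$ and $q$ without normalizing them. This affects neither $\Gamma$ nor ratios of errors.

**(a)** Give group $a$ the single block $(\sqrt{2\varepsilon_a},\sqrt{2\varepsilon_a})$. Its within-group Bayes error is $\varepsilon_a$, and (7) gives the claim.

**(b)** Take $2n$ groups and any $\delta\in(0,1)$. From bottom to top, each group consists of a fraction $1-\delta$ of its negatives, a fraction $\delta$ of its positives, the remaining negatives, and the remaining positives. Let $S$ be continuously distributed. Let it place all bottom parts lowest, all top parts highest, and the middle portions of the groups one after another in order of index. Then $e_{ab}(S)=\delta^2\,\mathbb I[a\le b]$.

Use $(p_a,q_a)=(1,1)$ for $a\le n$ and $(p_a,q_a)=(\sqrt\Gamma,1/\sqrt\Gamma)$ for $a>n$. This gives
$$\operatorname{err}(S)=\delta^2\big(n(n+1)+n^2/\sqrt\Gamma\big).$$

Under a cross-group ordering, let $P_a$ and $Q_a$ be independent scores of a middle positive and a middle negative of group $a$. Then $P_a<Q_a$ almost surely. For $a\neq b$, the independent events $\{P_a\ge Q_b\}$ and $\{P_b\ge Q_a\}$ almost surely do not both occur. So one of them has probability zero. Fairness then forces $e_{ab}\ge\delta^2$ for all $a,b$.

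The error is therefore at least $\delta^2n^2(1+\sqrt\Gamma)(1+1/\sqrt\Gamma)$. The ratio of this to $\operatorname{err}(S)$ tends to $1+\sqrt\Gamma$ as $n\to\infty$.

**(c)** For $i=1,\dots,n$ let $x_i=e^{-i\delta}$ and $y_i=x_i^{-1/2}$. Group $i$ has the single block $(1,x_i)$ and weights $p_i=q_i=y_i$. Put
$$\bar H=\sum_{i,j}y_iy_j\,h(x_i,x_j)=\sum_{i,j}\frac1{2\cosh((i-j)\delta/2)},\qquad \bar M=\sum_{i,j}y_iy_j\min(x_i,x_j)=\sum_{i,j}e^{-|i-j|\delta/2}.$$
By (7), every fair rule has error at least $\bar H$. By (8), $\operatorname{err}^*=\bar M/2$.

Let $n\to\infty$ and then $\delta\to0$. By Riemann sums, $\delta\bar H/n\to\pi$ and $\delta\bar M/n\to4$. So $\bar H/\operatorname{err}^*\to\pi/2$.

**(d)** Fix $n,\delta$ in (c) so that $\bar H/\bar M>C$, and let $\kappa=\Gamma/\rho$. Add groups $j'$ for $j=1,\dots,n$. Group $j'$ has the block $(1,x_j/\rho)$ and weights $q_{j'}=y_j/\sqrt\kappa$ and $p_{j'}=\Gamma q_{j'}$. By (8),
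$$\operatorname{err}^*\le\bar M+\kappa^{-1/2}\sum_{i,j}y_iy_jx_i .$$
For a $\rho$-fair rule, (6) gives both $\rho\,e_{j'i}\ge e_{ij'}\ge\theta x_i$ and $\rho\,e_{j'i}\ge(1-\theta)x_j$. Hence $e_{j'i}\ge h(x_i,x_j)/\rho$. Summing with weights $p_{j'}q_i$ shows that the error is at least $\sqrt\kappa\,\bar H$. This proves the claim for large $\kappa$.

**(e)** The inequality $\ge$ holds because $T$ is fair. For the converse, start from any distribution in the class. For each group $a$ and each $x>0$ with $\pi_{ax}=\Pr[L_a=x]>0$, create a new group. Give it weights $p_a\pi_{ax}$ and $q_a\pi_{ax}$ and the single block $(\delta,\delta x)$, where $\delta$ is a small common constant.

The new distribution belongs to the class. By (8), its Bayes error is $\delta^2$ times the old one. By (7) and Lemma 2 with $c\equiv1$, every fair rule on it has error at least
$$\delta^2\sum_{a,b}p_aq_bH_{ab}\ge\delta^2\operatorname{err}(T),$$
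where $H$ and $T$ refer to the old distribution. So the best fair ratio on the new distribution is at least the ratio of $T$ on the old one. ∎

## E Proof of Theorem 5

We build pairs of groups $(a_I,b_j)$, indexed by sets $I\subseteq\{1,\dots,n\}$ and elements $j$. One direction of error is forced for every pair. The opposite direction is forced only when $j\in I$. A fair rule must add error when $j\notin I$, and to beat the factor 2 it must add less when $j\in I$. We show that a ranking cannot encode membership in this way.

### E.1 Construction

We may assume $C\ge1$. Let $\eta=(2-C)/2$. Fix an integer $d$ with $90\cdot4^{-d}\le\eta$. Put $K=2d$ and $\Lambda=8\cdot2^{3d}$, and fix an integer $n>(4\Lambda/\eta)^2$.

Let $R$ be a large integer. All $o(1)$ terms refer to $R\to\infty$ with $d$ and $n$ fixed, and they are uniform in the rule. Put
$$N=(n+1)R,\qquad\delta=2^{-N-1},\qquad\gamma=\delta2^{-d}.$$
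A set $g\subseteq\{1,\dots,N\}$ of *levels* defines a group with one block $(2^{-k},\delta2^k)$ for each $k\in g$. In each label these masses sum to less than $1$. We use the following groups, with equal weights:

- $a_I=\{1\}\cup\{jR+d:j\in I\}$, for each $I\subseteq\{1,\dots,n\}$;
- $b_j=\{d+1,\ jR\}$, for each $j\in\{1,\dots,n\}$;
- the *reference groups* $\{k\}$, for $K\le k\le N$.

For distinct groups $g,g'$ and any real-valued rule, $\mathrm{OPT}_{gg'}\le\max(e_{gg'},e_{g'g})$. Indeed, suppose $e_{gg'}<e_{g'g}$, and send each member of $g$ to $-\infty$ with probability $\theta$. The two errors become $(1-\theta)e_{gg'}+\theta$ and $(1-\theta)e_{g'g}$. These agree for some $\theta\in[0,1]$.

Rank the blocks by level, with the revealed labels at the two ends. This rule has
$$e_{gg'}\le\delta\sum_{k\in g,\ k'\in g',\ k\le k'}2^{k-k'}.$$
Write $f_g(k)=\sum_{l\in g}2^{-|k-l|}$. We obtain
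$$\mathrm{OPT}_{g,\{k\}}\le\delta f_g(k),\qquad \mathrm{OPT}_{a_Ib_j}\le(1+o(1))\gamma.\tag{9}$$
For the second bound, only two pairs of levels can stay at bounded distance: $(1,d+1)$ and, if $j\in I$, $(jR+d,jR)$. Each contributes $\gamma$, and they do so in opposite directions.

### E.2 Consequences of beating the factor 2

Suppose $Z$ is fair and $e_{gg'}(Z)\le C\cdot\mathrm{OPT}_{gg'}$ for all $g\ne g'$. Replacing $Z$ by its randomized quantile in the whole population changes no error. So we may assume that all score laws are continuous.

Let $z_k$ be a median of the score of the block in the reference group $\{k\}$. For $g=a_I$ or $g=b_j$,
$$e_{g,\{k\}}\ge\tfrac12\,2^{-k}\Pr[Z_1^g\le z_k],\qquad e_{\{k\},g}\ge\tfrac12\,\delta2^k\Pr[Z_0^g>z_k].$$
Together with (9), this gives
$$\Pr[Z_1^g\le z_k]\le4\delta2^kf_g(k),\qquad\Pr[Z_0^g>z_k]\le4\cdot2^{-k}f_g(k).\tag{10}$$
In particular, $\mu_j:=\Pr[Z_1^{b_j}\le z_K]\le\Lambda\gamma$.

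Fix $a=a_I$ and $b=b_j$. Apply (7) to the levels $1$ and $d+1$, and use (9). For large $R$,
$$(1-4^{-d})\gamma\le e_{ab}=e_{ba}\le(C+o(1))\gamma\le2\gamma.\tag{11}$$
Split $e_{ba}=W(I,j)+W'(I,j)$, where
$$W(I,j)=\Pr[Z_1^b\le\min(z_K,Z_0^a)],\qquad W'(I,j)=\Pr[z_K<Z_1^b<Z_0^a].$$

**Case $j\notin I$.** On the event defining $W'$, let $k$ be the largest index with $z_k<Z_1^b$. Then $Z_0^a>z_k$, and either $k=N$ or $Z_1^b\le z_{k+1}$. By independence and (10),
$$W'\le8\delta f_a(N)+32\delta\sum_{k=K}^{N-1}f_b(k+1)f_a(k).$$
Here $f_a(N)=o(1)$. Expand the sum over pairs of levels $l\in b$ and $l'\in a$. The pair $(d+1,1)$ contributes at most
$$\sum_{k\ge2d}2^{d+1-2k}=\tfrac83\,2^{-3d}.$$
Any other pair contributes at most $(r+2)2^{-r}$, where $r=|l-1-l'|\to\infty$. Thus $W'\le(86\cdot4^{-d}+o(1))\gamma$. By (11),
$$W(I,j)\ge(1-87\cdot4^{-d}-o(1))\gamma .$$

**Case $j\in I$.** Let $P$ be the score of the block at level $jR$ in $b$. Let $Q$ be the score of the block at level $jR+d$ in $a$. Then $e_{ab}\ge4^d\gamma\Pr[Q<P]$, so (11) gives $\Pr[Q<P]\le2\cdot4^{-d}$. Also $\delta2^{jR}\Pr[P\le z_K]\le\mu_j\le\Lambda\gamma$, so $\Pr[P\le z_K]=o(1)$. Hence
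$$W'\ge\gamma\Pr[z_K<P<Q]\ge(1-2\cdot4^{-d}-o(1))\gamma .$$
By (11),
$$W(I,j)\le(C-1+2\cdot4^{-d}+o(1))\gamma .$$

By the choice of $d$, for large $R$ there is a number $w$ such that, for all $I$ and $j$,
$$W(I,j)\ge w+\eta\gamma\quad(j\notin I),\qquad W(I,j)\le w\quad(j\in I).\tag{12}$$

### E.3 The contradiction

Choose $I$ uniformly at random. Put $\sigma_j=1$ if $j\notin I$ and $\sigma_j=-1$ otherwise. By (12),
$$\mathbb E\sum_j\sigma_jW(I,j)\ge n\eta\gamma/2 .$$

Let $\zeta_j$ have the law of $Z_1^{b_j}$ conditioned on being at most $z_K$, or any law if $\mu_j=0$. Take the $\zeta_j$ independent of everything else. Then $W(I,j)=\mu_j\Pr[\zeta_j\le Z_0^{a_I}]$. So for every $I$,
$$\sum_j\sigma_jW(I,j)\le\mathbb E_\zeta\sup_z\sum_j\sigma_j\mu_j\,\mathbb I[\zeta_j\le z].$$
For fixed $\zeta$, the supremum is at most the largest absolute partial sum of the independent centered variables $\sigma_j\mu_j$, taken in increasing order of $\zeta_j$. By Doob's $L^2$ maximal inequality, its mean over $\sigma$ is at most $2(\sum_j\mu_j^2)^{1/2}\le2\Lambda\gamma\sqrt n$.

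Thus $n\eta/2\le2\Lambda\sqrt n$, which contradicts the choice of $n$. ∎

## F Proof of Theorem 6

**(a)** Apply (1) to the empirical distribution, using randomized quantiles. A negative receives the value $t$ from Algorithm 1. A positive receives a uniform point of $[t,t+d]$, or $\infty$ if $r=0$. Let $\widehat G$ be the error matrix of this rule. By Theorem 1 it is symmetric and positive semidefinite.

Fix a negative of group $b$. The intervals of the positives of group $a$ have disjoint interiors, so at most one contains that negative's score in its interior. Moving this positive to its midpoint changes the comparison by at most $1/2$, however a tie is resolved. No other comparison with that negative changes. So the empirical error $e_{ab}$ of the list is within $1/(2n_1^a)$ of $\widehat G_{ab}$. Both claims follow.

**(b)** For $n$ or more independent draws, the Dvoretzky–Kiefer–Wolfowitz inequality [13] gives
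$$\Pr\Big[\sup_s|\widehat F(s)-F(s)|>\varepsilon\Big]\le2e^{-2n\varepsilon^2}.$$
So with probability at least $1-\beta$, all $2m$ empirical distribution functions are within $\varepsilon$ of the true ones. Work on this event.

For a monotone adjustment, $\chi(\varphi_a(s),\varphi_b(s'))$ takes values in $[0,1]$ and is monotone in each argument. Replacing the two laws one at a time shows that the empirical and true values of $e_{ab}$ differ by at most $2\varepsilon$. This holds for all monotone adjustments at once, including $\widehat T$.

Since $1/(2n)\le\varepsilon$, part (a) gives
$$|e_{ab}(\widehat T)-\widehat G_{ab}|\le3\varepsilon .$$
Theorem 2 for the empirical distribution gives
$$\widehat G_{ab}\le e_{ab}(Z)+e_{ba}(Z)+4\varepsilon .$$
The first two claims follow. For the third, apply Lemma 3 to $\widehat G$ with the population weights $q_a$ and with $w_a=o_a$:
$$\sum_{a,b}p_aq_b\widehat G_{ab}\le\frac{1+\sqrt\Gamma}2\sum_{a,b}q_aq_b\min(o_a,o_b)\big(e_{ab}(Z)+e_{ba}(Z)+4\varepsilon\big)\le(1+\sqrt\Gamma)(\operatorname{err}(Z)+2\varepsilon).$$
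Adding $3\varepsilon$ bounds $\operatorname{err}(\widehat T)$. ∎
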